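# A Short Proof of the Pfaffian GJ Bound via Nearest Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity guarantees for tuning a parameterized algorithm usually come from bounding the pseudo-dimension of its utility functions. Balcan, Nguyen and Sharma (2024) give such a bound when the utility can be computed by arithmetic, Pfaffian functions and branching. Their proof invokes the theorem of Karpinski and Macintyre, and so depends on Warren's decomposition of an arrangement and on Khovanskii's bound for the connected components of a Pfaffian manifold.

We give a short proof that uses none of these three results. Each sign pattern is encoded by the point of its region nearest to a generic center. This point solves a square system of Lagrange equations that involves at most $d$ of the tested functions, where $d$ is the number of parameters. We also prove the required count of solutions, so that beyond calculus we need only Sard's theorem, Bézout's inequality and the classification of compact curves. The argument gives the full theorem, with smaller constants.

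## 1 Introduction

In *data-driven algorithm design* (Gupta and Roughgarden, 2016), the parameters of an algorithm are chosen using sample instances from the application at hand. The number of instances needed is controlled by the pseudo-dimension of the associated utility functions. These functions are often discontinuous in the parameters, so it is convenient to read a bound off a program that evaluates them. The Goldberg–Jerrum (GJ) framework does this for programs that compute rational functions. The *Pfaffian GJ framework* of Balcan, Nguyen and Sharma (2024) also admits functions such as the exponential.

**Technical formulation.** Let $\mathcal U=\{u_a:\mathcal X\to\mathbb R\mid a\in\mathcal A\}$, where $\mathcal A\subseteq\mathbb R^d$. Suppose that, for each instance $x$ and threshold $r$, the comparison of $u_a(x)$ with $r$ is decided by testing at most $K$ functions of $a$. Suppose also that these have degree at most $\Delta$ over a Pfaffian chain of length at most $q$ and Pfaffian degree at most $M$. The main theorem of Balcan et al. (2024, Theorem 4.2) states that

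$$
\operatorname{Pdim}(\mathcal U)\le d^2q^2+2dq\log(\Delta+M)+4dq\log d+2d\log(\Delta K)+16d. \tag{1}
$$

The difficulty is that the chain depends on the instance. For $N$ instances the combined chain has length $Nq$, and Khovanskii's estimates for such a chain exceed the trivial count of $2^N$ patterns. A proof must therefore use only a few instances at a time.

**Overview of the proof.** We shift the thresholds of the tests slightly and choose a generic point $p$. Each sign pattern defines a closed region, and we take a point of that region nearest to $p$. At most $d$ constraints are tight there. The point, the tight constraints and their signs together determine the pattern. The point also solves the Lagrange equations of the tight constraints, whose chain has length at most $dq$. It remains to count the regular solutions of these equations.

**Contributions.**

- We reduce the counting of sign patterns directly to the counting of solutions (Lemma 4.2). This one lemma replaces both Warren's decomposition and the bound on connected components.
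- We obtain a complete proof of (1) from textbook facts. No result about Pfaffian functions is assumed. The leading term improves from $d^2q^2$ to $\frac23d^2q^2$ (Theorem 4.1).

## 2 Related work

**Pseudo-dimension bounds.** The rational framework is due to Goldberg and Jerrum (1995) and was refined by Bartlett, Indyk and Wagner (2022). The proof of (1) follows Karpinski and Macintyre (1997), whose method is also presented by Anthony and Bartlett (1999, Chapters 7 and 8). With its citations unfolded, that method has four stages:

1. Perturb the hypersurfaces into general position.
2. Bound the components of their complement by the components of their intersections (Warren, 1968).
3. Bound the components of each intersection, a possibly noncompact Pfaffian manifold, by reducing to a square system. This is usually done by compact approximation and Morse theory (see Gabrielov and Vorobjov, 2004).
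4. Count the regular solutions of a square Pfaffian system (Khovanskii, 1991).

We keep the first and last stages and replace the middle two by the Lagrange multiplier rule. The insight that only $d$ chains matter at once belongs to Karpinski and Macintyre.

**Critical points.** The distance from a generic point is a classical tool (Milnor, 1963, §6), and representing cells by critical points is standard in real algebraic geometry (Basu, Pollack and Roy, 2006). Lezeau and Lotz (2026) use Lagrange multipliers to bound degrees of Gauss maps of Pfaffian complete intersections. Here we apply these ideas to the sign regions themselves, so that their components never have to be counted.

**Counting solutions.** Lemma 4.3 is a weaker form of Khovanskii's Bézout-type theorem, and the Rolle induction that proves it is his. Lotz and Natarajan (2026) give a self-contained proof of the sharper form, including the auxiliary sphere that we also use. Appendix A is shorter mainly because the obvious bound on the degree of a Jacobian suffices for us.

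## 3 Preliminaries

Logarithms are in base 2, *smooth* means $C^\infty$, and $[m]=\{1,\dots,m\}$.

**Pseudo-dimension.** $\operatorname{Pdim}(\mathcal U)$ is the largest $N$ for which there are instances $x_1,\dots,x_N$ and thresholds $r_1,\dots,r_N$ such that the binary vector $(\operatorname{sign}(u_a(x_i)-r_i))_{i\in[N]}$ takes all $2^N$ values as $a$ ranges over $\mathcal A$.

**Pfaffian functions.** We work in the setting of Balcan et al. (2024).

**Definition 1 (Pfaffian chain and function).** Continuously differentiable functions $\eta_1,\dots,\eta_s:\mathbb R^n\to\mathbb R$ form a *Pfaffian chain* $\eta$ of length $s$ and Pfaffian degree at most $M$ if each $\partial\eta_j/\partial z_i$ is a polynomial of degree at most $M$ in $z,\eta_1(z),\dots,\eta_j(z)$. A function has *degree at most $\beta$ over $\eta$* if it equals $P(z,\eta(z))$ for a polynomial $P$ of degree at most $\beta$.

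By the chain rule, the partial derivatives of such a function have degree at most $\beta+M-1$ over the same chain. In particular, these functions are smooth. A concatenation of chains is a chain. A chain also remains one if we delete its last member or add variables on which it does not depend.

**Definition 2 (Pfaffian GJ algorithm).** Such an algorithm takes $a\in\mathcal A$ as input, computes values by arithmetic operations and Pfaffian functions, and branches on tests "$v\ge0$" of computed values. The outcomes of the tests determine its output.

**Regular solutions.** A value $c$ of a smooth map $F$ is *regular* if the derivative $F'$ is surjective at every point of $F^{-1}(c)$. For $F:\mathbb R^n\to\mathbb R^n$, a solution of $F(z)=c$ is *regular* if $\det F'(z)\ne0$. We write

$$
\nu(F)=\sup_{c\in\mathbb R^n}\#\{z: F(z)=c,\ \det F'(z)\neq0\}.
$$

We use three standard facts. The first two are in Milnor (1965), and the third follows from Bochnak, Coste and Roy (1998, Lemma 11.5.1).

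- **Sard's theorem.** Almost every point of the target of a smooth map is a regular value.
- **Compact curves.** A compact smooth one-dimensional manifold without boundary is a finite disjoint union of circles.
- **Bézout's inequality.** If $F:\mathbb R^n\to\mathbb R^n$ has polynomial components of degrees at most $\beta_1,\dots,\beta_n$, then $\nu(F)\le\beta_1\cdots\beta_n$.

## 4 The pseudo-dimension bound for Pfaffian GJ algorithms

In this section we state the main result, develop the counting lemmas, and then combine them.

**Theorem 4.1.** *Let $d,\Delta,K\ge1$ and $q,M\ge0$ be integers, and let $\mathcal U=\{u_a:\mathcal X\to\mathbb R\mid a\in\mathcal A\}$ with $\mathcal A\subseteq\mathbb R^d$. Suppose that for each $x\in\mathcal X$ and $r\in\mathbb R$, some Pfaffian GJ algorithm $\Gamma_{x,r}$ outputs $\operatorname{sign}(u_a(x)-r)$ on input $a$. Suppose that it tests at most $K$ distinct functions, each of degree at most $\Delta$ over a chain $\mathcal C_{x,r}$ of length at most $q$ and Pfaffian degree at most $M$. Then*

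$$
\operatorname{Pdim}(\mathcal U)\le \tfrac23d^2q^2+\tfrac43dq\log\big(d(\Delta+M)\big)+\tfrac43d\log(\Delta K)+3dq+7d. \tag{2}
$$

*In particular, (1) holds.*

### 4.1 Encoding sign patterns by nearest points

Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be smooth. A *sign pattern* is a vector $(\mathbb I(f_i(a)\ge0))_{i\in[m]}$ for some $a\in\mathbb R^d$. For $I\subseteq[m]$, put $f_I=(f_i)_{i\in I}$ and define the *Lagrange map* from $\mathbb R^d\times\mathbb R^I$ to itself by

$$
\Phi_I(a,\lambda)=\Big(a+\sum_{i\in I}\lambda_i\nabla f_i(a),\ f_I(a)\Big).
$$

In particular, $\Phi_\emptyset$ is the identity.

**Lemma 4.2.** *The number of sign patterns is at most $\sum_{|I|\le d}2^{|I|}\,\nu(\Phi_I)$.*

*Proof.* Choose one witness point for each pattern. Take $\epsilon>0$ such that every negative value of an $f_i$ at a witness is below $-\epsilon$. By Sard's theorem, we can choose $p\in\mathbb R^d$ and $c\in(-\epsilon,0)^m$ such that, for every $I$, the value $c_I$ is regular for $f_I$ and the value $(p,c_I)$ is regular for $\Phi_I$. Indeed, each of these finitely many conditions excludes a null set of pairs $(p,c)$.

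For a pattern $\sigma$, consider the closed set

$$
C_\sigma=\{a:\ f_i(a)\ge c_i\text{ whenever }\sigma_i=1,\ \ f_i(a)\le c_i\text{ whenever }\sigma_i=0\}.
$$

It contains the witness of $\sigma$, so it has a point $a$ nearest to $p$. Let $I=\{i:f_i(a)=c_i\}$. Since $c_I$ is regular, the gradients $\nabla f_i(a)$, $i\in I$, are linearly independent. Hence $|I|\le d$.

The other inequalities are strict at $a$, so near $a$ the set $\{f_I=c_I\}$ lies in $C_\sigma$. Thus $a$ is a local minimum of $\frac12\|\cdot-p\|^2$ on $\{f_I=c_I\}$. The Lagrange multiplier rule gives $\lambda$ with $\Phi_I(a,\lambda)=(p,c_I)$. Since this value is regular, at most $\nu(\Phi_I)$ points $a$ can arise for a given $I$.

Finally, the triple $(I,\sigma_I,a)$ determines $\sigma$, because for $i\notin I$ we have $\sigma_i=1$ exactly when $f_i(a)>c_i$. Counting the triples proves the lemma. ∎

### 4.2 Counting solutions of the Lagrange equations

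The next lemma is a form of Khovanskii's estimate. It is proved in full in Appendix A.

**Lemma 4.3.** *Let the components of $F:\mathbb R^n\to\mathbb R^n$ have degrees at most $\beta_1,\dots,\beta_n$, where $\beta_i\ge1$, over a chain of length $s$ and Pfaffian degree at most $M$. Then*

$$
\nu(F)\le2^{s(s-1)/2}\,\beta_1\cdots\beta_n\Big(2M+2+\sum_{i=1}^n(\beta_i+M)\Big)^s.
$$

Applying this directly to $\Phi_I$ would give (1) up to a constant factor. To get the stated constants, we use the fact that the multipliers enter linearly. The substitution below is an elementary substitute for a weighted Bézout count.

**Lemma 4.4.** *Suppose that each $f_i$ has degree at most $\Delta$ over its own chain, of length at most $q$ and Pfaffian degree at most $M$. Put $D=\Delta+M$. Then for $|I|\le d$,*

$$
\nu(\Phi_I)\le B:=2^{dq(dq-1)/2}\,(2\Delta)^d\,(6dD)^{dq}.
$$

*Proof.* Let $k=|I|$, and take any finite number $\ell$ of regular solutions of an equation $\Phi_I=b$. Substitute

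$$
\lambda_i=R(\mu_i-1)(\mu_i-2)\cdots(\mu_i-D),\qquad i\in I.
$$

For large $R$, each multiplier in the chosen solutions has $D$ simple real preimages $\mu_i$. The resulting system in $(a,\mu)$ therefore has at least $\ell D^k$ regular solutions.

This system has $d$ equations of degree at most $2D$ and $k$ equations of degree at most $\Delta$. Its chain is the concatenation of $k$ chains, so it has length at most $kq$. Since $2M+2+d(2D+M)+kD\le6dD$, Lemma 4.3 gives

$$
\ell\le 2^{kq(kq-1)/2}\,\frac{(2D)^d\Delta^k}{D^k}\,(6dD)^{kq}
=2^{kq(kq-1)/2}\,(2\Delta)^d\Big(\frac D\Delta\Big)^{d-k}(6dD)^{kq}.
$$

Now $D/\Delta\le(6dD)^q$. This is clear for $q\ge1$, and for $q=0$ the chains are empty, so we may take $M=0$. Hence $\ell\le B$. ∎

### 4.3 Proof of Theorem 4.1

Suppose that $x_1,\dots,x_N$ are shattered with thresholds $r_1,\dots,r_N$. We may assume $t:=N/d\ge1$. The algorithms $\Gamma_{x_i,r_i}$ test at most $NK$ functions in total, and the sign pattern of these functions determines all $N$ outputs. Lemmas 4.2 and 4.4 give

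$$
2^N\le B\sum_{k=0}^d2^k\binom{NK}{k}\le B\,(2eKt)^d.
$$

Taking logarithms and dividing by $d$, we get

$$
t\le\tfrac12dq^2+q\log(dD)+\log(\Delta K)+\big(\log6-\tfrac12\big)q+\log(4e)+\log t.
$$

Since $\log6-\frac12\le\frac94$, $\log(4e)\le\frac72$ and $\log t\le\frac t4+\frac32$, it follows that

$$
\tfrac34t\le\tfrac12dq^2+q\log(dD)+\log(\Delta K)+\tfrac94q+5.
$$

Multiplying by $4d/3$ proves (2). Finally, $3q\le\frac13q^2+\frac{27}4$ gives

$$
3dq+7d\le\tfrac13d^2q^2+\tfrac{55}4d,
$$

and (1) follows term by term. ∎

**Remark 1.** Since $\frac43\log z\le2\ln z$ for $z\ge1$, the proof also gives (1) with natural logarithms.

**Remark 2.** The bound (1) still holds if the tests are quotients $g/h\ge0$, where $g$ and $h$ have degree at most $\Delta$ over the chain. Where $h\ne0$, such a test is decided by the three tests $g\ge0$, $-g\ge0$ and $h\ge0$. Replacing $K$ by $3K$ adds $\frac43d\log3<\frac94d$, and $\frac{55}4+\frac94=16$. With $q=0$, this recovers the $O(d\log(2\Delta K))$ bound for rational GJ algorithms.

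## 5 Application to Pfaffian piecewise structure

Balcan et al. (2024, Section 5) apply their theorem through a piecewise description of the dual functions $a\mapsto u_a(x)$. That version follows as well.

**Corollary 5.1.** *Suppose that for each $x$, the sign pattern of at most $k_{\mathcal G}$ boundary functions selects which of at most $k_{\mathcal F}$ piece functions gives $u_a(x)$. Suppose that all these functions have degree at most $\Delta$ over a chain $\mathcal C_x$ of length at most $q$ and Pfaffian degree at most $M$. Then (1) and (2) hold with $K=k_{\mathcal F}+k_{\mathcal G}$.*

*Proof.* Test the boundary functions, and then compare the selected piece with $r$. At most $k_{\mathcal F}+k_{\mathcal G}$ distinct functions are tested, so Theorem 4.1 applies. ∎

## 6 Conclusion and future directions

The Pfaffian GJ bound follows from choosing one nearest point per sign pattern and counting solutions of Lagrange equations. Lemma 4.2 requires only smoothness, so it applies to any class of functions for which such solutions can be counted.

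Two directions remain. The term $d^2q^2$ comes entirely from the factor $2^{s(s-1)/2}$ in Lemma 4.3, and a better count for concatenated chains would improve it directly. Also, our chains are defined on all of $\mathbb R^d$, as in the definition of Balcan et al. A version for chains on proper open subsets would have to account for the complexity of the domain.

## Appendix A. Proof of Lemma 4.3

**Technical overview.** Following Khovanskii, we replace the last function of the chain by a free variable. The equations then define a curve, along which the Jacobian of $F$ changes sign between consecutive solutions. Using this Jacobian as an extra equation gives a system with at least as many solutions and a shorter chain.

**Proof details.** Write $F(z)=P(z,\eta(z))$, where $P:\mathbb R^{n+s}\to\mathbb R^n$ is polynomial and $\deg P_i\le\beta_i$.

*Step 1: bounded level sets.* Assume that every level set of $P$ is bounded. We prove by induction on $s$, for all $n$, that

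$$
\nu(F)\le2^{s(s-1)/2}\beta_1\cdots\beta_nE^s,\qquad\text{where } E=M+\sum_{i=1}^n(\beta_i+M). \tag{3}
$$

For $s=0$ this is Bézout's inequality. For $s\ge1$, write $\det F'(z)=Q(z,\eta(z))$ with $Q$ a polynomial of degree at most $E-M$. Define, on $\mathbb R^{n+1}$,

$$
\begin{aligned}
G(z,y)&=P(z,\eta_1(z),\dots,\eta_{s-1}(z),y),\\
J(z,y)&=Q(z,\eta_1(z),\dots,\eta_{s-1}(z),y),\\
h(z,y)&=y-\eta_s(z).
\end{aligned}
$$

Wherever $h=0$, the chain rule gives

$$
\det(G,h)'=\det\begin{pmatrix}G_z&G_y\\-\nabla\eta_s^\top&1\end{pmatrix}=\det\big(G_z+G_y\nabla\eta_s^\top\big)=\det F'=J. \tag{4}
$$

We claim that $\nu(F)\le\nu(G,J)$. Suppose that $F=c$ has at least $\ell$ regular solutions, with $\ell$ finite. By the inverse function theorem, this remains true after a small change of $c$. By Sard's theorem, we may therefore assume that $c$ is regular for both $F$ and $G$. The level set $Z=G^{-1}(c)$ is closed and bounded, so it is a finite disjoint union of smooth circles. The solutions of $F=c$ correspond to the zeros of $h$ on $Z$.

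Parameterize one of these circles by $\gamma$, with $\gamma'\ne0$. The rows of $G'$ span the orthogonal complement of $\gamma'$. Hence, for every smooth function $\phi$, along the circle we have

$$
\det(G,\phi)'=\kappa\cdot(\phi\circ\gamma)',\qquad\text{where }
\kappa=\|\gamma'\|^{-2}\det\begin{pmatrix}G'\\ \gamma'^{\top}\end{pmatrix}. \tag{5}
$$

The function $\kappa$ is continuous and never zero, so its sign is constant. By (4) and (5), at each zero of $h\circ\gamma$ we have $\kappa\cdot(h\circ\gamma)'=J=\det F'\ne0$. These zeros are therefore simple and finite in number. The derivative $(h\circ\gamma)'$ has opposite signs at consecutive zeros, and hence so does $J$.

Over all the circles, the zeros of $h$ thus bound at least $\ell$ disjoint open arcs, and $J$ has opposite signs at the two ends of each arc. So $J$ takes every value sufficiently close to $0$ on every arc. By Sard's theorem, one such value $c'$ is regular for $J|_Z$. By (5) with $\phi=J$, the system $(G,J)=(c,c')$ has at least $\ell$ regular solutions. This proves the claim.

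The map $(G,J)$ is represented over the chain $\eta_1,\dots,\eta_{s-1}$ by the polynomial map $(P,Q)$, whose level sets are again bounded. Adding the degree $\beta_{n+1}=E-M$ replaces $E$ by $2E$. The induction hypothesis gives

$$
\nu(F)\le\nu(G,J)\le2^{(s-1)(s-2)/2}\,\beta_1\cdots\beta_n\,E\,(2E)^{s-1},
$$

which is (3).

*Step 2: the general case.* Add a variable $w$ and put

$$
F^+(z,w)=\big(F(z),\ w^2+\|z\|^2+\|\eta(z)\|^2\big).
$$

The polynomial map representing $F^+$ has bounded level sets, and its new component has degree 2. Take finitely many regular solutions of $F=c$. For large $R$, each gives two solutions of $F^+=(c,R)$ with $w\ne0$. These are regular, since the Jacobian determinant of $F^+$ is $2w\det F'(z)$. By (3),

$$
2\nu(F)\le\nu(F^+)\le2^{s(s-1)/2}\cdot2\beta_1\cdots\beta_n\,(E+M+2)^s.
$$

Dividing by 2 proves the lemma. ∎
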